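\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\vu}{\overline{v}}
\newcommand{\vl}{\underline{v}}

\begin{document}

\title{Sharp growth of the leader's value in a nonzero-sum impulse game of retail energy competition}
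\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the impulse game between two energy retailers of A\"id, Ben Ajmia, Ga\"igi and Mnif, on a horizon $T$, with constant intervention costs, bounded relative price changes and no discounting. As in their preprint, the value of a player is her best gain when she chooses a control and her rival plays a best response to it. We determine the size of this value when the cap on profits is removed and prices are kept below a ceiling $M$. Let $r$ be the ratio of her intervention cost to that of her rival. If $r<1$, the value is of order $M$ and at most $(1-r)MT/e+O(\sqrt M)$. This constant is attained in the limit where the largest permitted price cut tends to zero. If $r=1$, the value is of order $\sqrt M$. If $r>1$, it is bounded in $M$, and without a ceiling it is of order $(r-1)e^{H/(r-1)}$ as $r\downarrow1$, where $H$ is the harmonic mean of the two bounds on logarithmic price changes. With neither cap nor ceiling, the value is infinite exactly when $r\le1$, and so always for at least one player. In contrast, mean prices in the open-loop Nash equilibria of the uncapped game are bounded uniformly in $M$.
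\end{abstract}

\vspace{5mm}
\noindent{\bf Key words:} stochastic impulse games, Stackelberg value, menu costs, price cycles.

\vspace{2mm}
\noindent{\bf MSC Classification (2020):} 91A65, 91A15, 49N25, 93E20.

\clearpage
\tableofcontents

\section{Introduction}

In this paper, we ask how far the bound on the value functions of a retail energy impulse game can be improved. In a stochastic impulse game, both players act at discrete dates and pay for each action. Cosso \cite{Cosso} treated the zero-sum case, and Azimzadeh \cite{Azim} a zero-sum game with precommitment. For nonzero-sum games, A\"id et al.\ \cite{ABCCV} proved a verification theorem, and a numerical method was proposed in \cite{ABMZZ}. Building on \cite{ABCCV} and on Basei \cite{Basei}, A\"id, Ben Ajmia, Ga\"igi and Mnif \cite{ABGM} introduced a game between two retailers who buy energy at a random wholesale price. A retailer pays a fixed cost for each price change, the regulator limits the relative size of a change, and a price advantage $\Delta$ wins the whole market.

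In \cite[(2.10)]{ABGM}, the value function of a player is the supremum of her gain over her controls, the rival playing a best response to each control. It is thus the value of a Stackelberg leader. The analysis there rests on a linear growth estimate \cite[Proposition 3.1]{ABGM}, whose upper half comes from a regulatory cap on profits. The numerical study \cite[Section 7]{ABGM} drops the cap and confines prices to a bounded grid. One could expect both the cap and the grid to be inessential. Indeed, a retailer who posts a high price can be undercut at once, and in the one-shot game a leader who commits to a price earns only $9\Delta/16$.

We show that this expectation is wrong, and we measure by how much. We take constant costs, no discounting and no cap, as in \cite[Section 7]{ABGM}, and a price ceiling $M$. Let $r$ be the leader's intervention cost divided by the follower's, and let $H$ be the harmonic mean of the largest logarithmic cut and the largest logarithmic rise. By Theorem \ref{th:main}, the leader's value has the following exact orders:
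\[
\begin{array}{lll}
r<1: & M & \text{as } M\to\infty,\\[1mm]
r=1: & \sqrt M & \text{as } M\to\infty,\\[1mm]
r>1: & (r-1)\,e^{H/(r-1)}\quad & \text{as } r\downarrow 1,\text{ with } M=\infty .
\end{array}
\]
For every $r>1$ the value is bounded in $M$. For $r<1$ the leader obtains asymptotically at most the fraction $(1-r)/e$ of the monopoly revenue $MT$, and no smaller fraction is valid for all bounds on the impulses. We do not determine the exact fraction for fixed bounds. All these estimates hold however the follower breaks ties.

Consequently the cap cannot be removed for any pair of costs: without cap and ceiling, at least one of the two value functions is identically $+\infty$. If the cap is kept and $r<1$, the upper bound of \cite{ABGM} has the optimal order in the cap (Corollary \ref{cor:cap}). The blow-up at equal costs is caused by the regulator's limit on price changes, and it disappears if this limit is lifted (Remark \ref{rem:nolimit}).

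The lower bounds come from periodic schedules. The leader leaves the market to the follower at a high list price, and takes it back during sales that are too short to be worth matching. When $r<1$, such a sale can still cover her own costs. When $r\geq 1$, another effect is needed. The limit on price changes is multiplicative, whereas undercutting is additive. If the leader goes from $P$ to $p<P$ by maximal cuts, the follower must go from $P-\Delta$ to $p-\Delta$, which is a slightly larger ratio. We construct a cycle in which this costs him two more interventions than the leader. For the upper bounds, we test the follower's optimality against controls that copy the leader at a discount. Averaging over these controls shows that two extra interventions per cycle give the optimal order.

The closest results that we know on commitment in price competition have no adjustment costs. Arunachaleswaran et al.\ \cite{ACKRZ} showed that a Bertrand leader who commits to a random price earns a constant fraction of the monopoly revenue, and gave numerical evidence for a price level $2/e$. Lucier and Saxena \cite{LS} obtained a bound $1/e$ on the leader's share when sellers offer lotteries. Brown and MacKay \cite{BM1,BM2} studied a faster firm whose price reacts to that of its rival; our leader does not react to the follower at all. Lipman and Wang \cite{LW} showed that small switching costs create commitment in finitely repeated games. To our knowledge, the dependence of the leader's value on the cost ratio, and in particular the last two regimes above, are new.

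We borrow several ideas. The constant $1/e$ and the density $1/q$ in Proposition \ref{prop:up1} are those of minimax regret pricing, see Bergemann and Schlag \cite{BS}. The schedule of Lemma \ref{lem:ladder} has the shape of an Edgeworth cycle \cite{MT}, with durations fixed by an equal-revenue condition as in Varian \cite{Varian}. The shifted grid in Proposition \ref{prop:up2} is the shifting technique of Hochbaum and Maass \cite{HM}.

The value functions of \cite{ABGM} are meant there to describe a Nash equilibrium, and the abstract of the journal version speaks of equilibrium payoffs instead. Our references are to the 2021 preprint, and Theorem \ref{th:main} concerns the functions as defined in it. We also prove that the two notions differ. In the uncapped game, Nash equilibria in the open-loop sense of \cite[Definition 2.1]{ABGM} have mean prices and gains bounded above uniformly in $M$ (Theorem \ref{th:nash}). Equilibria in feedback strategies are not considered here.

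Section \ref{sec:model} sets up the game. Section \ref{sec:upper} contains the upper bounds. In Section \ref{sec:verif}, we prove a verification theorem for periodic schedules. We apply it in Section \ref{sec:lower} to three cycles and obtain the main theorem. Section \ref{sec:nash} deals with Nash equilibria, and Section \ref{sec:num} evaluates the bounds on the data of \cite{ABGM}.

\section{The model}\label{sec:model}

\subsection{The dynamics of the state process}

We work on a filtered probability space satisfying the usual conditions and carrying a Brownian motion $W$. The horizon is $T\in(0,\infty)$. Since the data do not depend on time, we start at time $0$, from an arbitrary state $(x,y^1,y^2)\in(0,\infty)^3$. The wholesale price solves
\[
dX_s=X_s(\mu\,ds+\sigma\,dW_s),\qquad X_0=x .
\]
A control $\alpha^i=(\tau^i_n,\zeta^i_n)_n$ of player $i$ consists of nondecreasing stopping times and of $\mathcal F_{\tau^i_n}$-measurable impulses in $[\zeta_{min},\zeta_{max}]$, where $\zeta_{min}<0<\zeta_{max}$. Her price $Y^i$ is right-continuous and piecewise constant, with $Y^i_{0-}=y^i$. At each $\tau^i_n<T$ it is multiplied by $e^{\lambda\zeta^i_n}$, where $\lambda>0$. Interventions at the same date are applied one after the other, and each is paid for. We write $N^i=N(\alpha^i)$ for the number of interventions before $T$, and set
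\[
h_-:=-\lambda\zeta_{min},\qquad h_+:=\lambda\zeta_{max},\qquad H:=\frac{2h_-h_+}{h_-+h_+}.
\]
The least number of interventions leading from the price $q$ to the price $q'$ is
\begin{equation}\label{eq:D}
D(q,q')=\left\lceil\frac{(\log(q/q'))^+}{h_-}\right\rceil+\left\lceil\frac{(\log(q'/q))^+}{h_+}\right\rceil .
\end{equation}
It satisfies the triangle inequality. We put $D(q_0,\dots,q_n):=\sum_{k=1}^nD(q_{k-1},q_k)$. When we say that a player \emph{moves} from $q$ to $q'$, she does so monotonically, at one date, with $D(q,q')$ interventions.

\subsection{Value functions}

Fix $\Delta>0$. The market share and the revenue of a retailer who posts $q$ against $p$ are
\[
\pi(q,p):=\Big(\frac{\Delta+p-q}{2\Delta}\Big)^+\wedge1,\qquad R(q,p):=q\,\pi(q,p).
\]
For a process $U$ we write $\av{U}:=\E\big[\int_0^TU_s\,ds+U_T\big]$. Note that $\av X<\infty$. Given costs $c_1,c_2>0$ and a cap $K\in(0,\infty]$, the gain of player $i$ against player $j\ne i$ is
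\begin{equation}\label{eq:J}
J^i(\alpha^i,\alpha^j):=\av{\big((Y^i-X)\,\pi(Y^i,Y^j)\big)\wedge KX}-c_i\,\E[N^i].
\end{equation}
For $K<\infty$ this is the gain of \cite[(2.4)--(2.6)]{ABGM}, with constant costs, a common cap and zero discount rates. For $K=\infty$ it is the gain of \cite[Section 7]{ABGM}.

Let $M\in[y^1\vee y^2,\infty]$ be a price ceiling. The set $\Ac^i$ of admissible controls consists of those for which $\E[N^i]<\infty$ and the price never exceeds $M$. When $K=M=\infty$ we also require $\av{Y^i}<\infty$. All gains are then finite.

To avoid assuming that best responses exist or are unique, we fix a tolerance $\delta>0$ and define
\[
\Bc(\alpha^i):=\Big\{\alpha^j\in\Ac^j:\ J^j(\alpha^j,\alpha^i)\ge J^j(\beta,\alpha^i)-\delta\ \text{ for all }\beta\in\Ac^j\Big\}.
\]
This set is not empty, because $J^j(\cdot,\alpha^i)$ is bounded above, by the cap or by \eqref{eq:sum} below.

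\begin{Definition}
The lower and upper values of player $i$ are
\[
\vl^i_M:=\sup_{\alpha^i\in\Ac^i}\ \inf_{\alpha^j\in\Bc(\alpha^i)}J^i(\alpha^i,\alpha^j),\qquad
\vu^i_M:=\sup_{\alpha^i\in\Ac^i}\ \sup_{\alpha^j\in\Bc(\alpha^i)}J^i(\alpha^i,\alpha^j).
\]
\end{Definition}

For any selection of best responses, the value function defined as in \cite[(2.10)]{ABGM} lies between $\vl^i_M$ and $\vu^i_M$. We call $i$ the leader (she) and $j$ the follower (he), and we set
\[
c:=c_j,\qquad r:=c_i/c_j .
\]
The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $T,\mu,\sigma,x,y^1,y^2,\Delta,h_\pm,c,\delta$. In particular they do not depend on $M$, $K$ or $r$.

\begin{Lemma}
We have $R(q,p)=q$ if $q\le p-\Delta$, and $R(q,p)>0$ if and only if $q<p+\Delta$. Moreover,
\begin{equation}\label{eq:sum}
R(q,p)+R(p,q)\le p\wedge q+\Delta .
\end{equation}
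If $p\ge3\Delta$, then $R(\cdot,p)$ is nonincreasing on $[p-\Delta,\infty)$, and
\begin{equation}\label{eq:max}
R(q,p)\le q\wedge(p-\Delta).
\end{equation}
\end{Lemma}

\begin{proof}
The first two claims are immediate. The two shares add up to one, and a price with a positive share is below $p\wedge q+\Delta$. This gives \eqref{eq:sum}. On $(p-\Delta,p+\Delta)$ we have $\partial_qR=(p+\Delta-2q)/(2\Delta)\le(3\Delta-p)/(2\Delta)$, which gives the last two claims.
\end{proof}

\section{Upper bounds on the value functions}\label{sec:upper}

Throughout this section $K=\infty$. The wholesale price then changes the gains by a bounded amount only:
\begin{equation}\label{eq:IJ}
I^i-\av X\le J^i\le I^i,\qquad\text{where } I^i:=\av{R(Y^i,Y^j)}-c_i\,\E[N^i].
\end{equation}

\subsection{Deviations of the follower}

Every control available to the follower gives a bound on the gain of the leader.

\begin{Lemma}\label{lem:basic}
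Let $\alpha^i\in\Ac^i$ and $\alpha^j\in\Bc(\alpha^i)$. For every $\beta\in\Ac^j$, with price process $Q$,
\begin{equation}\label{eq:basic}
\begin{split}
J^i(\alpha^i,\alpha^j)\le{}& C+\av{Y^i-R(Q,Y^i)}+c\,\E[N(\beta)]-rc\,\E[N^i]\\
&-c\,\E[N^j]-\av{(Y^i-Y^j)^+}.
\end{split}
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{eq:sum},
\[
I^i+I^j\le\av{Y^i}-\av{(Y^i-Y^j)^+}+\Delta(T+1)-rc\,\E[N^i]-c\,\E[N^j].
\]
By \eqref{eq:IJ} and the definition of $\Bc(\alpha^i)$,
\begin{equation}\label{eq:dev}
I^j\ge\av{R(Q,Y^i)}-c\,\E[N(\beta)]-\av X-\delta .
\end{equation}
We subtract and use $J^i\le I^i$.
\end{proof}

The simplest deviation copies the leader at a fixed relative discount.

\begin{Lemma}\label{lem:copy}
Let $\alpha^i\in\Ac^i$, and let $m$ be finite with $2\Delta\le m\le M$. Then $Q:=(1-\Delta/m)(Y^i\vee m)$ is the price process of some $\beta\in\Ac^j$ such that
\[
N(\beta)\le N^i+C(1+|\log m|),\qquad Y^i-R(Q,Y^i)\le m+\frac{\Delta}{m}\,Y^i .
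\]
\end{Lemma}

\begin{proof}
The follower first moves to $(1-\Delta/m)(y^i\vee m)$. The map $\log y\mapsto\log(y\vee m)$ is nondecreasing and $1$-Lipschitz, so he can then follow each intervention of the leader with at most one of his own. If $Y^i\ge m$, then $Q\le Y^i-\Delta$, and so $Y^i-R(Q,Y^i)=\Delta Y^i/m$. Otherwise $Y^i-R(Q,Y^i)\le m$.
\end{proof}

\subsection{The case $r\le1$}

\begin{Proposition}\label{prop:up1}
If $r\le1$ and $M$ is finite and large enough, then
\[
\vu^i_M\le\frac{1-r}{e}\,MT+C\sqrt M .
\]
\end{Proposition}

\begin{proof}
Fix $\alpha^i\in\Ac^i$ and $\alpha^j\in\Bc(\alpha^i)$. We drop the last two terms of \eqref{eq:basic}. Lemma \ref{lem:copy} with $m=\sqrt M$ gives
\begin{equation}\label{eq:A}
J^i\le C\sqrt M+(1-r)c\,\E[N^i].
\end{equation}

Next fix $q\in[M/e,M]$ and $T'\in(0,T)$. Let the follower post $q-\Delta$ on $[0,T')$, and from $T'$ on the price $Q$ used for \eqref{eq:A}. This takes at most $C\log M+N'$ interventions, where $N'$ counts those of the leader in $(T',T)$. Before $T'$, his revenue is at least $q\one_{\{Y^i\ge q\}}-\Delta$. By dominated convergence, $\E[N']\to0$ as $T'\uparrow T$. Hence \eqref{eq:basic} yields
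\[
J^i\le C\sqrt M+\E\int_0^T\big(Y^i_s-q\one_{\{Y^i_s\ge q\}}\big)ds-rc\,\E[N^i].
\]
We integrate against the probability measure $dq/q$ on $[M/e,M]$. Since $Y^i\le M$, the integrand becomes $Y^i_s-(Y^i_s-M/e)^+\le M/e$. Thus
\begin{equation}\label{eq:B}
J^i\le C\sqrt M+MT/e-rc\,\E[N^i].
\end{equation}
Adding $r$ times \eqref{eq:A} to $1-r$ times \eqref{eq:B} eliminates $\E[N^i]$ and proves the claim.
\end{proof}

\subsection{The case $r>1$}

A fixed relative discount is too expensive at high prices. The follower will now revise it whenever the leader crosses a point of a geometric grid.

\begin{Proposition}\label{prop:up2}
Let $r>1$ and $L:=\max\{1,\,h_+,\,H/(r-1)\}$. Then $\vu^i_M\le C\,e^L/L$ for every $M\le\infty$.
\end{Proposition}

\begin{proof}
Put $h_0:=h_-\wedge h_+$ and $b:=\max\{c,\ \Delta/(1-e^{-h_0})\}$. If $M<b$, then $J^i\le b(T+1)$ and we are done. So let $M\ge b$. Fix $\alpha^i\in\Ac^i$ and $\alpha^j\in\Bc(\alpha^i)$, and set $Z:=Y^i\vee b$.

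\smallskip\noindent{\bf Step 1: a family of deviations.}
For $u\in[0,L)$ and $z\ge b$, let $[z]_u$ be the largest element of $\{e^{u+kL}:k\in\Z\}$ not exceeding $z$. Define
\[
\eps_u(z):=\frac{\Delta}{[z]_u\vee b},\qquad Q^u:=\big(1-\eps_u(Z)\big)Z .
\]
We have $e^{-h_0}\le1-\eps_u\le1$. After at most $C$ initial interventions, the follower can therefore produce $Q^u$ as follows. When an intervention of the leader takes $Z$ from $z$ to $z'$, he multiplies his price by $z'/z$. If $[z]_u\ne[z']_u$, he corrects his discount with one more intervention. This control is admissible.

If $Y^i\ge b$, then $\Delta\le Y^i-Q^u\le\Delta Z/[Z]_u$. So in all cases
\[
Y^i-R(Q^u,Y^i)\le b+\Delta Z/[Z]_u .
\]
For $u$ uniform on $[0,L)$, the mean of $z/[z]_u$ is $(e^L-1)/L$, and the probability that $[z]_u\ne[z']_u$ is at most $|\log(z'/z)|/L$. Let $V_+$ and $V_-$ be the total increase and the total decrease of $\log Z$ along the sequence of interventions. Averaging \eqref{eq:basic} over $u$, we get
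\begin{equation}\label{eq:grid}
J^i\le C\frac{e^L}{L}+\E\Big[\frac cL(V_++V_-)-(r-1)cN^i-cN^j-(Y^i_T-Y^j_T)^+\Big].
\end{equation}

\smallskip\noindent{\bf Step 2: the variation.}
We have $V_+/h_++V_-/h_-\le N^i$ and
\[
V_++V_-=H\Big(\frac{V_+}{h_+}+\frac{V_-}{h_-}\Big)+\frac{h_+-h_-}{h_++h_-}\,(V_+-V_-).
\]
Also $|V_+-V_-|=|\log(Z_T/Z_{0-})|\le C+\log(Z_T/b)$, and
\[
\log Z_T\le\log(Y^j_T\vee b)+\frac{(Y^i_T-Y^j_T)^+}{b}\le C+h_+N^j+\frac{(Y^i_T-Y^j_T)^+}{b}.
\]
Hence $V_++V_-\le C+HN^i+h_+N^j+(Y^i_T-Y^j_T)^+/b$. Since $H/L\le r-1$, $h_+\le L$ and $c\le bL$, the expectation in \eqref{eq:grid} is at most $C$.
\end{proof}

\begin{Remark}\label{rem:nolimit}
Suppose that any price can be reached in one intervention. The follower can then post $Q=(Y^i\vee2\Delta)-\Delta$ with at most $N^i+1$ interventions, provided $M\ge\Delta$, and $Y^i-R(Q,Y^i)\le2\Delta$. Lemma \ref{lem:basic} holds with the same proof and gives $\vu^i_M\le C$ for all $r\ge1$. The growth found below for $r=1$ and for $r\downarrow1$ is therefore due to the limit on price changes.
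\end{Remark}

\section{Verification theorem}\label{sec:verif}

This section reduces the lower bounds to a deterministic inequality for one period of a schedule. The cap $K$ may be finite or infinite.

A \emph{cycle} consists of a list price $P$, held for a time $a>0$, followed by sale prices $p_1,\dots,p_n\in[3\Delta,P]$, held for times $b_1,\dots,b_n>0$. Its length, its sale revenue and its number of interventions are
\[
\ell:=a+\sum_kb_k,\qquad G:=\sum_kb_kp_k,\qquad\nu:=D(P,p_1,\dots,p_n,P).
\]
By \eqref{eq:max}, a follower who posts $u$ instead of $P-\Delta$ against the list price loses revenue at the rate
\begin{equation}\label{eq:Lambda}
\Lambda(u):=P-\Delta-R(u,P)\ \ge\ (P-\Delta-u)^+ .
\end{equation}

\begin{Definition}
Let $\eta>0$ and $A\ge0$. A cycle is \emph{$(\eta,A)$-deterrent} if there is a function $\Phi:(0,\infty)\to[-A,A]$ such that, for all positive $u,q_1,\dots,q_n,u'$,
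\begin{equation}\label{eq:det}
\begin{split}
&\sum_kb_kR(q_k,p_k)+\eta\,\one_{\{R(q_k,p_k)>0\text{ for some }k\}}\\
&\qquad\le c\,D(u,q_1,\dots,q_n,u')+\frac a2\big(\Lambda(u)+\Lambda(u')\big)+Aa+\Phi(u)-\Phi(u').
\end{split}
\end{equation}
\end{Definition}

Here $u$ and $u'$ stand for the follower's prices in two consecutive list phases, and $q_k$ for his price during the $k$-th sale between them.

\begin{Theorem}\label{th:verif}
Let $r\le2$. Consider an $(\eta,A)$-deterrent cycle with $\max\{2,2/T\}\le P\le M$ and $G\ge rc\nu$. Set
\[
\theta:=(T-1/P)\wedge\inf\{s\ge0:KX_s\le P\},\qquad \Ec:=(1+G/\eta)(\log P+A+G).
\]
Then there is $\alpha^i\in\Ac^i$ such that every $\alpha^j\in\Bc(\alpha^i)$ satisfies
\begin{equation}\label{eq:verif}
J^i(\alpha^i,\alpha^j)\ge\frac{G-rc\nu}{\ell}\,\E[\theta]-C\Ec,\qquad \E[N^j]\le C\Ec .
\end{equation}
The constant $C$ does not depend on the cycle, on $\eta$ or on $A$.
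\end{Theorem}

\begin{proof}
The leader moves to $P$ at time $0$ and repeats the cycle. At time $\theta$ she makes the remaining interventions of the current cycle, moves back to $y^i$, and stays there. Let $k:=\lfloor\theta/\ell\rfloor$ be the number of completed cycles. Then
\begin{equation}\label{eq:Ni}
N^i\le(k+1)\nu+C\log P .
\end{equation}
Let $F$ and $S$ be the sets of times in $[0,\theta)$ that belong to list phases and to sales, respectively. Fix $\alpha^j\in\Bc(\alpha^i)$. Call a cycle \emph{spoiled} if the follower has a positive share at some time during one of its sales. Let $U$ be the number of spoiled cycles among the first $(k-1)^+$, and put
\[
\Xi:=\int_SR(Y^j_s,Y^i_s)\,ds-\int_F\Lambda(Y^j_s)\,ds-cN^j .
\]

\smallskip\noindent{\bf Step 1: pathwise bounds on $\Xi$.}
Almost surely $Y^j$ takes finitely many values. In each phase of each completed cycle, choose a time at which $R(Y^j,Y^i)$ is largest. Apply \eqref{eq:det} to each of the first $(k-1)^+$ cycles, with the follower's prices at the chosen times, taking $u'$ from the list phase of the next cycle. Then add these inequalities.

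The terms $D$ add up to at most $N^j$. The terms in $\Lambda$ add up to at most $\int_F\Lambda(Y^j_s)ds$, because the chosen prices minimize $\Lambda$ within each list phase. The terms $Aa$ add up to at most $AT$, and the terms in $\Phi$ telescope. At most two further cycles meet $[0,\theta)$, and by \eqref{eq:max} the follower earns at most $G$ during the sales of any cycle. Therefore
\begin{equation}\label{eq:Xi1}
\Xi\le2G+A(T+2)-\eta U .
\end{equation}
He earns nothing during the sales of an unspoiled cycle, so we also have
\begin{equation}\label{eq:Xi2}
\Xi\le(U+2)G-cN^j .
\end{equation}

\smallskip\noindent{\bf Step 2: optimality of the follower.}
The running payoff in \eqref{eq:J} of a player with revenue $R$ lies between $(R\wedge KX)-X$ and $R$. Also $KX_s>P$ for $s<\theta$. By moving to $P-\Delta$ at time $0$ and staying there, the follower would thus gain at least
\[
(P-\Delta)\,\E|F|-C\log P ,
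\]
where $|F|$ is the Lebesgue measure of $F$. From $\theta$ on, his revenue is at most $y^i+\Delta$, by \eqref{eq:sum}. Hence
\[
J^j(\alpha^j,\alpha^i)\le(P-\Delta)\,\E|F|+\E[\Xi]+C .
\]
Since $\alpha^j\in\Bc(\alpha^i)$, we obtain $\E[\Xi]\ge-C\log P$. By \eqref{eq:Xi1}, $\eta\,\E[U]\le C(\log P+A+G)$, and so
\begin{equation}\label{eq:U}
G\,(\E[U]+2)\le C\Ec .
\end{equation}
Now \eqref{eq:Xi2} gives the bound on $\E[N^j]$.

\smallskip\noindent{\bf Step 3: the gain of the leader.}
During the sales of a completed unspoiled cycle, the leader serves the whole market at prices below $KX$. With \eqref{eq:Ni}, this gives
\begin{align*}
J^i&\ge G\,\E[k-1-U]-rc\nu\,\E[k+1]-C\log P\\
&=(G-rc\nu)\,\E[k+1]-G\,(\E[U]+2)-C\log P .
\end{align*}
We conclude by \eqref{eq:U} and $k+1\ge\theta/\ell$.
\end{proof}

\section{Growth of the value functions}\label{sec:lower}

\subsection{Two cycles for a leader with lower costs}

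The first cycle has a single sale. It can be made profitable for every $r<1$.

\begin{Lemma}\label{lem:two}
Let $e^{-(h_-\wedge h_+)}\le d<1$ and $0<\eta<2c$. For $P$ large, the cycle
\[
p_1=dP,\qquad b_1=\frac{2c-\eta}{dP},\qquad a=\frac{2c}{(1-d)P-2\Delta}
\]
is $(\eta,0)$-deterrent, with $\nu=2$ and $G=2c-\eta$.
\end{Lemma}

\begin{proof}
If $R(q_1,p_1)=0$, the left side of \eqref{eq:det} vanishes. Otherwise $q_1<p_1+\Delta$, and the left side is at most $2c$. If $u\ne q_1$, then $cD(u,q_1)\ge c$. If $u=q_1$, then $\frac a2\Lambda(u)\ge c$ by \eqref{eq:Lambda}. The same alternative holds for $u'$, so the right side is at least $2c$.
\end{proof}

The second cycle descends a geometric ladder and earns the same revenue on each rung. It will give the constant $(1-r)/e$ in the limit of small cuts.

\begin{Lemma}\label{lem:ladder}
Let $0<h\le h_-$, $n\ge1$ and $0<\eps<1$. Put $d:=e^{-h}$ and $g:=2ch/H$. For $P$ large, the cycle
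\[
p_k=d^kP,\qquad b_k=\frac{(1-\eps)g}{p_k}\quad(1\le k\le n),\qquad a=\frac{g}{(1-d)P}
\]
is $(\eta,A)$-deterrent, with $\eta$ and $A$ independent of $P$. Moreover,
\[
\nu=n+\lceil nh/h_+\rceil,\qquad G=(1-\eps)ng,\qquad\ell\le\frac{g}{(1-d)d^nP}.
\]
\end{Lemma}

\begin{proof}
The values of $\nu$ and $G$ are clear, and $\ell\le a+\sum_kg/p_k=ad^{-n}$. We prove \eqref{eq:det} with $\eta:=\eps gd^n$.

\smallskip\noindent{\bf Step 1: passing to levels.}
Let $\bar P:=P+\Delta d^{-n}$ and $p_0:=P$. Define the level $t(q)$ of a price $q$ as the projection of $h^{-1}\log(\bar P/q)$ on $[0,n]$. Let $0\le k\le n$. If $R(q,p_k)>0$, then $q<p_k+\Delta\le\bar Pd^k$, so that $t(q)\ge k$ and $q\le\bar Pd^{t(q)}$. Therefore
\begin{equation}\label{eq:lev}
R(q,p_k)\le Pd^{t(q)}\one_{\{t(q)\ge k\}}+\Delta d^{-n}.
\end{equation}
Write $t_0:=t(u)$ and, for $1\le k\le n$, $t_k:=t(q_k)$ and $z_k:=d^{t_k-k}\one_{\{t_k\ge k\}}$. If $R(q_k,p_k)>0$, then $z_k\ge d^n$. By \eqref{eq:lev} and $\sum_kb_k\le ad^{-n}$, the left side of \eqref{eq:det} is at most
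\begin{equation}\label{eq:left}
g\sum_{k=1}^nz_k+a\Delta d^{-2n}.
\end{equation}
For two prices $q,q'$ with levels $t,t'$, \eqref{eq:D} gives
\[
cD(q,q')\ge\frac{ch}{h_-}(t'-t)^++\frac{ch}{h_+}(t-t')^+=g\,(t'-t)^++\frac{ch}{h_+}(t-t').
\]
Summing along $u,q_1,\dots,q_n,u'$, we find
\begin{equation}\label{eq:cost}
g\sum_{k=1}^n(t_k-t_{k-1})^+\le c\,D(u,q_1,\dots,q_n,u')+\frac{ch}{h_+}\big(t(u')-t(u)\big).
\end{equation}

\smallskip\noindent{\bf Step 2: a potential.}
Let $\psi(t):=t^+$ for $t\le1$, and $\psi(t):=(1-d^t)/(1-d)$ for $t\ge1$. This function is nonnegative and nondecreasing. It is $1$-Lipschitz, because $hd/(1-d)\le1$. By concavity of $t\mapsto1-d^t$, we have $\psi(t)\le(1-d^t)/(1-d)$ for all $t\ge0$. It follows that
\[
d^t\one_{\{t\ge0\}}+\psi(t)\le\psi(t+1)\qquad\text{for all real }t.
\]
Taking $t=t_k-k$, we get
\[
z_k\le\psi\big(t_{k-1}-(k-1)\big)-\psi(t_k-k)+(t_k-t_{k-1})^+ .
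\]
We sum over $k$ and use $g\psi(t_0)\le aP(1-d^{t_0})$:
\begin{equation}\label{eq:pot}
g\sum_{k=1}^nz_k\le aP(1-d^{t_0})+g\sum_{k=1}^n(t_k-t_{k-1})^+ .
\end{equation}
By \eqref{eq:lev} with $k=0$, $P(1-d^{t_0})\le\Lambda(u)+\Delta+\Delta d^{-n}$. Together with \eqref{eq:left}--\eqref{eq:pot}, this bounds the left side of \eqref{eq:det} by
\[
c\,D(u,q_1,\dots,q_n,u')+a\Lambda(u)+3a\Delta d^{-2n}+\frac{ch}{h_+}\big(t(u')-t(u)\big).
\]
Hence \eqref{eq:det} holds with
\[
\Phi(u):=\frac a2\Lambda(u)-\frac{ch}{h_+}t(u),\qquad A:=3\Delta d^{-2n}+\frac{g}{1-d}+\frac{chn}{h_+}.\qedhere
\]
\end{proof}

\subsection{A cycle for equal or nearly equal costs}

In the next cycle, the sale revenue exceeds what the leader's interventions would cost the follower. The leader descends by maximal cuts and returns by maximal rises. Since $h_-/h_+$ may be irrational, she needs one adjusting step at the bottom. She holds a substantial sale on each side of this step, so that the follower cannot afford to skip it.

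For $n\ge1$, write
\[
nh_-=m_nh_++\xi_n,\qquad m_n\in\Z,\quad\xi_n\in(0,h_+].
\]
Set $\xi_*:=h_+$ if $h_-\in h_+\Z$, and $\xi_*:=\operatorname{dist}(h_-,h_+\Z)$ otherwise. We call $n$ \emph{good} if $\xi_n\ge\xi_*$. Of two consecutive integers, at least one is good. Indeed, in the first case $\xi_n=h_+$ for all $n$, and in the second $|\xi_{n+1}-\xi_n|\ge\xi_*$. Finally, let
\[
w:=1+h_-/h_+=2h_-/H .
\]

\begin{Lemma}\label{lem:deep}
There is $n_0$, depending only on $c,\Delta,h_\pm$, with the following property. For every good $n\ge n_0$ and every $\eta\in(0,c/2]$, there is an $(\eta,0)$-deterrent cycle with
\[
P=e^{2nh_-},\qquad nw\le\nu<nw+1,\qquad G=c(\nu+2)-\eta,\qquad\ell\le Ce^{-nh_-}.
\]
\end{Lemma}

\begin{proof}
{\bf Step 1: construction.}
Write $m:=m_n$, $p:=e^{nh_-}$, $P:=p^2$ and $p':=pe^{\xi_n}=Pe^{-mh_+}$. We index the sales by $k=2,\dots,n+1$:
\[
p_k:=Pe^{-kh_-}\quad(2\le k\le n),\qquad p_{n+1}:=p' .
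\]
Thus $p_n=p$. The cycle has $\nu=n+1+m$ interventions, and $nw\le\nu<nw+1$. Introduce the constants
\begin{gather*}
\chi:=\min\{1/4,\,1-e^{-\xi_*}\},\qquad \eps_0:=\min\{1,h_-,h_+\}/8,\\
C_0:=4+wh_+/h_-,\qquad G_0:=c\max\{C_0/\chi,\,w+2\}.
\end{gather*}
The durations are defined by
\[
b_kp_k=g\quad(2\le k\le n-1),\qquad b_np=b_{n+1}p'=G_0,\qquad a=\frac{8c}{\eps P},\quad\text{where }\eps:=\frac{\Delta}{4p'},
\]
and where $g$ solves $(n-2)g+2G_0=c(\nu+2)-\eta$. Since $G_0\ge c(w+2)$, we have $g\le cw$.

We take $n_0\ge3$ so large that, for all $n\ge n_0$ and $\eta\le c/2$, we have $g>0$, $m\ge1$, $p\ge3\Delta$ and
\begin{equation}\label{eq:large}
\frac{\eps_0}{\eps}\ge\nu+2,\qquad\log\frac{P}{P-\Delta}\le\eps,\qquad\eps+\log\Big(1+\frac\Delta p\Big)\le\eps_0 .
\end{equation}
This is possible because $\eps$ is of order $1/p$, while $P=p^2$ and $\nu=O(\log p)$. We have $a\le C/p$, and $\sum_kb_k\le C/p$ by summing a geometric series. So $\ell\le C/p$.

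It remains to check \eqref{eq:det} with $A=0$ and $\Phi=0$. Its left side is at most $G+\eta=c(\nu+2)$. We may assume that $R(q_k,p_k)>0$ for some $k$, and we let $k$ be the last such index. We abbreviate $D(u,q_2,\dots,q_{n+1},u')$ to $D$.

\smallskip\noindent{\bf Step 2: low prices in the list phases.}
Let $t(u):=\big(\log\frac{P-\Delta}{u}\big)^+$. By \eqref{eq:Lambda} and $1-e^{-t}\ge(t\wedge1)/2$,
\begin{equation}\label{eq:pen}
\frac a2\Lambda(u)\ge\frac{aP}{8}\,\big(t(u)\wedge1\big)=c\,\frac{t(u)\wedge1}{\eps}.
\end{equation}
If $t(u)\ge\eps_0$ or $t(u')\ge\eps_0$, then \eqref{eq:det} follows from \eqref{eq:pen} and \eqref{eq:large}. From now on $t(u)<\eps_0$ and $t(u')<\eps_0$.

Since $q_k<p_k+\Delta$, \eqref{eq:large} shows that $\log(u/q_k)$ and $\log(u'/q_k)$ are both at least $\log(P/p_k)-2\eps_0$. Hence
\begin{equation}\label{eq:trip}
D\ge D(u,q_k)+D(q_k,u')\ge\frac{w}{h_-}\log\frac P{p_k}-\frac12 .
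\end{equation}

\smallskip\noindent{\bf Step 3: the follower misses part of the last two sales.}
If $k\le n-1$, the left side of \eqref{eq:det} is at most $(k-1)cw+c/2$. As $w>1$, this is at most $c(kw-1/2)$, which is at most $cD$ by \eqref{eq:trip}.

Now let $k\ge n$. Then $\log(P/p_k)\ge nh_--h_+$, and \eqref{eq:trip} gives $D\ge\nu+2-C_0$. If $R(q_n,p)\le(1-\chi)p$ or $R(q_{n+1},p')\le(1-\chi)p'$, the left side of \eqref{eq:det} is at most
\[
c(\nu+2)-\chi G_0\le c(\nu+2-C_0)\le cD .
\]

\smallskip\noindent{\bf Step 4: the two extra interventions.}
In the remaining case,
\[
R(q_n,p)>(1-\chi)p\qquad\text{and}\qquad R(q_{n+1},p')>(1-\chi)p' .
\]
The function $R(\cdot,p)$ is nonincreasing on $[p-\Delta,\infty)$, and $R(p-\Delta/2,p)<3p/4$. Therefore $q_n<p-\Delta/2$, and likewise $q_{n+1}<p'-\Delta/2$. Since $n$ is good,
\[
q_{n+1}\ge R(q_{n+1},p')>e^{-\xi_*}p'\ge p>q_n .
\]
So $D(q_n,q_{n+1})\ge1$.

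Moreover, $\log(p/q_n)>\Delta/(2p)\ge2\eps$ and $\log(p'/q_{n+1})>2\eps$. With \eqref{eq:large}, this gives
\[
\log\frac u{q_n}>nh_-+\eps-t(u),\qquad\log\frac{u'}{q_{n+1}}>mh_++\eps-t(u').
\]
If $t(u)\le\eps$, then $D(u,q_n)\ge n+1$. If $\eps<t(u)<\eps_0$, then $D(u,q_n)\ge n$, and $\frac a2\Lambda(u)\ge c$ by \eqref{eq:pen}. The same reasoning applies to $u'$. Thus
\[
cD(u,q_n)+\frac a2\Lambda(u)\ge c(n+1),\qquad cD(q_{n+1},u')+\frac a2\Lambda(u')\ge c(m+1).
\]
The right side of \eqref{eq:det} is therefore at least $c(n+1)+c+c(m+1)=c(\nu+2)$.
\end{proof}

\subsection{The three regimes}

For $r<1$, let $d_0:=\max\{1/2,\,e^{-(h_-\wedge h_+)}\}$ and $\gamma:=\gamma_1\vee\gamma_2$, where
\begin{equation}\label{eq:gamma}
\begin{split}
\gamma_1&:=(1-r)\,d_0(1-d_0),\\
\gamma_2&:=\sup_{0<h\le h_-,\ n\ge1}(1-e^{-h})\,e^{-nh}\Big(n-\frac{rH}{2h}\big(n+\lceil nh/h_+\rceil\big)\Big).
\end{split}
\end{equation}
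We can now state the main result.

\begin{Theorem}\label{th:main}
Let $K=\infty$, and fix any initial state in $(0,\infty)^3$.
\begin{itemize}
\item[(i)] If $r<1$, then
\[
0<\gamma\le\liminf_{M\to\infty}\frac{\vl^i_M}{MT}\le\limsup_{M\to\infty}\frac{\vu^i_M}{MT}\le\frac{1-r}{e}.
\]
Moreover, $\gamma\to(1-r)/e$ as $h_-\to0$ with $r$ fixed, uniformly in $h_+$, and $\gamma\to1/e$ as $r\to0$ with $h_\pm$ fixed.
\item[(ii)] If $r=1$, then for all large finite $M$,
\[
C^{-1}\sqrt M\le\vl^i_M\le\vu^i_M\le C\sqrt M .
\]
\item[(iii)] If $r>1$, then $\sup_{M\le\infty}\vu^i_M<\infty$. With $c_j$ and the other data fixed, there is $r_0>1$ such that, for $1<r\le r_0$ and $e^{2H/(r-1)}\le M\le\infty$,
\[
C^{-1}(r-1)\,e^{H/(r-1)}\le\vl^i_M\le\vu^i_M\le C\,(r-1)\,e^{H/(r-1)} .
\]
\item[(iv)] For $M=\infty$, both values of player $i$ are $+\infty$ if $c_i\le c_j$, and both are finite if $c_i>c_j$.
\end{itemize}
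\end{Theorem}

\begin{proof}
The upper bounds are Propositions \ref{prop:up1} and \ref{prop:up2}; in the latter, $L=H/(r-1)$ when $r$ is close to $1$. For the lower bounds we use Theorem \ref{th:verif}, in which now $\theta=T-1/P\ge T/2$.

\smallskip\noindent(i) Take $P=M$. For the cycles of Lemmas \ref{lem:two} and \ref{lem:ladder}, with their other parameters fixed, $\Ec=O(\log M)$. The first cycle, with $d=d_0$ and $\eta<2c(1-r)$, gives
\[
\liminf_{M\to\infty}\frac{\vl^i_M}{MT}\ge\frac{2c(1-r)-\eta}{2c/(1-d_0)+(2c-\eta)/d_0}.
\]
The right side tends to $\gamma_1$ as $\eta\to0$. For the second cycle, take $h$ and $n$ for which the expression in \eqref{eq:gamma} is positive. For small $\eps$ we have $G\ge rc\nu$ and
\[
\frac{G-rc\nu}{\ell}\ge M(1-d)d^n\Big((1-\eps)n-\frac{rH}{2h}\,\nu\Big).
\]
Letting $M\to\infty$ and then $\eps\to0$, and taking the supremum, gives the bound $\gamma_2$.

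For $h=h_-$, the last factor in \eqref{eq:gamma} is at least $n(1-r)-r$. Taking $n=\lceil1/h_-\rceil$ shows that $\liminf\gamma_2\ge(1-r)/e$ as $h_-\to0$, uniformly in $h_+$. As $r\to0$, we have $\liminf\gamma_2\ge\sup_{h,n}n(1-e^{-h})e^{-nh}=1/e$. Since $\gamma\le(1-r)/e$, both limits follow.

\smallskip\noindent(ii) For the cycle of Lemma \ref{lem:deep} we have $\Ec\le Cn^2/\eta$. Hence, for $r\le2$ and every large good $n$ with $e^{2nh_-}\le M$,
\begin{equation}\label{eq:deep}
\vl^i_M\ge C^{-1}\big(2c-(r-1)c\nu-\eta\big)\,e^{nh_-}-Cn^2/\eta,
\end{equation}
provided the bracket is nonnegative. For $r=1$, take $\eta=c/2$ and the largest such $n$. Then $e^{nh_-}\ge e^{-2h_-}\sqrt M$, and so $\vl^i_M\ge C^{-1}\sqrt M-C(\log M)^2$.

\smallskip\noindent(iii) For $r$ close to $1$, take $\eta=c(r-1)$ and the largest good $n$ with $nw+3\le2/(r-1)$. Since $\nu<nw+1$, the bracket in \eqref{eq:deep} is at least $c(r-1)$. Since $2h_-/w=H$,
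\[
\frac H{r-1}-C\le nh_-\le\frac H{r-1}.
\]
In particular $e^{2nh_-}\le M$. Thus
\[
\vl^i_M\ge C^{-1}(r-1)\,e^{H/(r-1)}-C(r-1)^{-3},
\]
and the last term is negligible as $r\downarrow1$.

\smallskip\noindent(iv) When $M=\infty$, the cycles used in (i) and (ii) are available with arbitrarily large $P$. So $\vl^i_\infty=+\infty$ for $r\le1$. For $r>1$, we use (iii) and the bound $\vl^i_\infty\ge-\av X$ given by the control without interventions.
\end{proof}

We now return to the capped game. There the upper bound of \cite[Proposition 3.1]{ABGM} reads $\vu^i_\infty\le K\av X$.

\begin{Corollary}\label{cor:cap}
Let $M=\infty$ and $K<\infty$. If $r<1$, then $\liminf_{K\to\infty}\vl^i_\infty/K>0$, so the bound $K\av X$ has the optimal order in $K$. If $r=1$, then $\liminf_{K\to\infty}\vl^i_\infty/\sqrt K>0$.
\end{Corollary}

\begin{proof}
If $2/T\le P\le Kx/2$, then
\[
\E[\theta]\ge\E\big[(T/2)\wedge\inf\{s:X_s\le x/2\}\big]>0,
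\]
and this lower bound does not depend on $P$ or $K$. For $r<1$, apply Theorem \ref{th:verif} to the cycle of Lemma \ref{lem:two} with $P=Kx/2$, $d=d_0$ and $\eta=c(1-r)$. For $r=1$, apply it to the cycle of Lemma \ref{lem:deep}, with $\eta=c/2$ and the largest good $n$ such that $e^{2nh_-}\le Kx/2$. In both cases $\Ec=O((\log K)^2)$.
\end{proof}

\begin{Remark}
The perturbed game of \cite[Section 6]{ABGM} charges each player $\kappa>0$ for every intervention of the rival. Against a given control, this shifts a player's gain by a constant, so the sets $\Bc(\alpha^i)$ do not change. The leader's gain decreases by $\kappa\,\E[N^j]$, which is at most $\kappa C\Ec$ for the controls of Theorem \ref{th:verif}. Hence Theorem \ref{th:main} and Corollary \ref{cor:cap} also hold for each fixed $\kappa$, with the same $\gamma$, and with $C$ and $r_0$ depending on $\kappa$.
\end{Remark}

\section{Comparison with Nash equilibria}\label{sec:nash}

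A Nash equilibrium in the sense of \cite[Definition 2.1]{ABGM} is a pair of controls, each of which is a best response to the other. We do not address the existence of such pairs. The next result shows that they cannot display the growth found above, whatever the costs.

\begin{Theorem}\label{th:nash}
Let $K=\infty$. There is a constant $C'$, depending on the data and on both costs but not on $M\le\infty$, such that every pair with $\alpha^1\in\Bc(\alpha^2)$ and $\alpha^2\in\Bc(\alpha^1)$ satisfies
\[
J^i(\alpha^i,\alpha^j)\le\av{Y^i}\le C',\qquad i=1,2 .
\]
In particular, if $c_i\le c_j$ and $M$ is large or infinite, then $\vl^i_M$ exceeds the gain of player $i$ in every Nash equilibrium.
\end{Theorem}

\begin{proof}
The first inequality follows from \eqref{eq:IJ}. Let $\omega:=(c_1\wedge c_2)/(c_1+c_2)$ and $m:=2\Delta/\omega$. We may assume $M\ge m$, since otherwise $\av{Y^i}\le m(T+1)$. Inequality \eqref{eq:dev} and Lemma \ref{lem:copy} apply with either player as the follower. They give, for $\{i,j\}=\{1,2\}$,
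\[
\frac{\av{R(Y^j,Y^i)}}{c_j}-\E[N^j]\ge\Big(1-\frac\omega2\Big)\frac{\av{Y^i}}{c_j}-\E[N^i]-C' .
\]
When we add these two inequalities, the numbers of interventions cancel. With $V:=\av{Y^1}/c_2+\av{Y^2}/c_1$, we obtain from \eqref{eq:sum}, enlarging $C'$,
\[
\Big(1-\frac\omega2\Big)V\le\frac{\av{Y^1\wedge Y^2}}{c_1\wedge c_2}+C'\le(1-\omega)V+C' .
\]
The last step uses $V\ge(1/c_1+1/c_2)\av{Y^1\wedge Y^2}$. As $V$ is finite, $V\le2C'/\omega$, which bounds $\av{Y^1}$ and $\av{Y^2}$. The last assertion follows from Theorem \ref{th:main}.
\end{proof}

\section{Numerical illustration}\label{sec:num}

We evaluate the bounds for the data of \cite[Section 7]{ABGM}: $T=1$, $\lambda=0.1$, $\zeta_{min}=-2.2$, $\zeta_{max}=1.8$, $\Delta=40$, $c_1=5$, $c_2=2.5$, and no cap. Then $h_-=0.22$, $h_+=0.18$ and $H=0.198$.

For player 1 we have $r=2$, so her value is bounded uniformly in the ceiling.

For player 2 we have $r=1/2$. Take the ladder of Lemma \ref{lem:ladder} with $h=0.22$, $n=4$, $P=M$ and $\eps$ close to $0$. A cycle has four cuts and five rises, which cost her $22.5$. It brings a revenue close to $400/9\approx44.4$ and lasts about $135.6/M$. Theorem \ref{th:main} gives
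\[
0.161\le\liminf_{M\to\infty}\frac{\vl^2_M}{M}\le\limsup_{M\to\infty}\frac{\vu^2_M}{M}\le\frac1{2e}<0.184 .
\]
For a high ceiling, her value is thus between $16.1\%$ and $18.4\%$ of $MT$. Without a ceiling, it is infinite at every state in $(0,\infty)^3$ and every date before $T$.

These bounds are asymptotic, and we make no claim about the figures computed in \cite{ABGM} with prices between $10$ and $90$. They show that, for these data, the value function of player 2 with a price ceiling has no finite limit as the ceiling is raised.

\end{document}
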